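# The Stabilized Sequential NCP Algorithm for Equilibrium Problems with Equilibrium Constraints: B-Stationarity under Weaker Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su's sequential nonlinear complementarity (SNCP) algorithm relaxes an equilibrium problem with equilibrium constraints (EPEC) by a parameter $t\to0$. Its stabilized form minimizes the sum $\varphi$ of the multipliers of the relaxed constraints. Its limits are known to be B-stationary when every leader satisfies MPEC-LICQ, a second-order condition and upper-level strict complementarity (ULSC). We weaken these hypotheses in three ways. First, they are needed for one leader only, if the others satisfy MPEC-MFCQ. Second, for $C^\infty$ data and almost every tilt of the objectives and shift of the constraints, the stabilized algorithm needs no ULSC. There, the other two hypotheses can be replaced by a generalized MFCQ and $\sqrt t\,\varphi\to0$. Third, for every EPEC with analytic data, all three hypotheses can be replaced by an ordinary MFCQ and one linear constraint, $\varphi\le\log(1/t)$, in the stabilized subproblem. This result allows inexact solutions. With residual tolerance $t$, every isolated strongly stationary point satisfying that MFCQ is a limit of local solutions. Examples show that ULSC cannot simply be deleted, even for generic quadratic problems.

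## 1 Introduction

In an *equilibrium problem with equilibrium constraints* (EPEC), several leaders play a Nash game in which each solves a *mathematical program with equilibrium constraints* (MPEC). Such problems describe multi-leader-follower games, notably in electricity markets [15, 17]. The *sequential nonlinear complementarity* (SNCP) algorithm of Su [21] relaxes the complementarity constraints as in Scholtes [19]. It then solves the combined KKT system of the leaders, NCP($t$), for $t\to0$.

Su's main theorem says that a limit is B-stationary if every leader satisfies MPEC-LICQ, a second-order condition and upper-level strict complementarity (ULSC). For numerical stability, his implementation selects a solution of NCP($t$) by minimizing the sum $\varphi$ of the multipliers of the relaxed constraints. We call this the *stabilized* algorithm. His analysis does not use the selection, while two of our three main theorems depend on it.

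For a single MPEC, Scholtes's scheme has C-stationary limits under a Mangasarian-Fromovitz condition, even with inexact solutions [6, 12]. The regularizations in [11, 14] reach strong stationarity without second-order conditions, but keep MPEC-LICQ and a nondegeneracy assumption. For augmented Lagrangian methods, bounded multipliers are known to give strongly stationary limits [1, 9]. The method of [16] reaches B-stationary points by decreasing one objective function, which a general game does not have. For EPECs, Leyffer and Munson [15] treat the unrelaxed system directly, including a formulation with minimal multipliers, and penalty methods are studied in [7, 8]. We know of no earlier result that gives B-stationarity for the SNCP algorithm under hypotheses weaker than Su's.

ULSC is generic for one MPEC [10]. Games with shared constraints behave differently, because they have stable continua of equilibria [3]. We show that solutions of NCP($t$) can follow such a continuum to a point that is not B-stationary, and that this survives small tilts and shifts of the data. Minimizing $\varphi$ moves the iterates away from such points.

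Section 2 fixes the definitions and recalls Su's theorem. Section 3 studies how fast the multipliers can grow. Section 4 contains the main results:

- Theorem 4.1 contains Su's theorem. It imposes his hypotheses on as few as one leader, and MPEC-MFCQ on the others.
- Theorem 4.2 and Corollary 4.3 remove ULSC for the unchanged stabilized algorithm, for $C^\infty$ data and almost every tilt and shift. Under MPEC-LICQ, the limit is then B-stationary if and only if $\sqrt t\,\varphi\to0$.
- Theorem 4.4 removes all three hypotheses for analytic data, under an ordinary MFCQ, once a slowly growing bound on $\varphi$ is added to the subproblem. Theorem 4.5 shows that, with residual tolerance $t$, this bound excludes no strongly stationary point.

Section 5 gives examples that delimit these results.

We write $u\circ v$ for the componentwise product and $e$ for a vector of ones. Minima of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. Throughout, $\{t_\nu\}$ is a positive sequence tending to zero, and a subscript $\nu$ marks quantities at the $\nu$-th iterate.

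## 2 Preliminaries on EPECs

Let $z=(x^1,\dots,x^K,y)\in R^n$. Leader $k$ chooses $(x^k,y)$ to solve

$$\text{minimize } f^k(z)\quad\text{subject to}\quad g^k(z)\le0,\quad h^k(z)=0,\quad 0\le G(z)\perp H(z)\ge0. \tag{1}$$

Here $g^k$ and $h^k$ are subvectors of common lists $g$ and $h$. Each constraint in these lists belongs to at least one leader and may belong to several. All functions are at least $C^2$, and $\nabla_k$ denotes differentiation with respect to $(x^k,y)$.

A point $z$ is *feasible* if it satisfies the constraints of all leaders. Its *degenerate set* is $D(z)=\{i\mid G_i(z)=H_i(z)=0\}$. The MPEC Lagrangian of leader $k$ is

$$L^k(z,\mu^k)=f^k+(\mu^{g,k})^Tg^k+(\mu^{h,k})^Th^k-(\mu^{G,k})^TG-(\mu^{H,k})^TH.$$

We call $\mu^k$ *admissible* at a feasible $z$ if $\mu^{g,k}\ge0$ and every constraint function that is nonzero at $z$ has multiplier zero.

**Definition 2.1.** Let $z$ be feasible and $\mu=(\mu^1,\dots,\mu^K)$.

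(a) The pair $(z,\mu)$ is *weakly stationary* if each $\mu^k$ is admissible and $\nabla_kL^k(z,\mu^k)=0$. Leader $k$ satisfies *ULSC* there if $\mu_i^{G,k}\mu_i^{H,k}\ne0$ for all $i\in D(z)$.

(b) The point $z$ is *strongly stationary* if some weakly stationary pair $(z,\mu)$ has $\mu_i^{G,k},\mu_i^{H,k}\ge0$ for all $k$ and all $i\in D(z)$. We write $S$ for the set of these points.

(c) The point $z$ is *B-stationary* if, for each $k$, we have $\nabla_kf^k(z)^Td\ge0$ for every $d$ satisfying the linearized active constraints of (1). For $i\in D(z)$, the linearization is $0\le\nabla_kG_i^Td\perp\nabla_kH_i^Td\ge0$. For other $i$, the vanishing member of the pair is treated as an equation.

**Definition 2.2.** Leader $k$ satisfies *MPEC-LICQ* at a feasible $z$ if the components of $g^k,h^k,G,H$ that vanish at $z$ have linearly independent gradients with respect to $(x^k,y)$. A nonzero admissible $\mu^k$ with $\nabla_kL^k(z,\mu^k)=\nabla_kf^k(z)$ is called *abnormal*. Leader $k$ satisfies

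(a) *MPEC-GMFCQ* [22] if no abnormal $\mu^k$ has, for every $i\in D(z)$, either $\mu_i^{G,k},\mu_i^{H,k}>0$ or $\mu_i^{G,k}\mu_i^{H,k}=0$;

(b) *MPEC-MFCQ*, in the sense of [21], if no abnormal $\mu^k$ has $\mu_i^{G,k},\mu_i^{H,k}\ge0$ for every $i\in D(z)$;

(c) the *basic MFCQ* if no abnormal $\mu^k$ has $\mu^{G,k},\mu^{H,k}\ge0$.

Clearly MPEC-LICQ $\Rightarrow$ (a) $\Rightarrow$ (b) $\Rightarrow$ (c). Condition (c) is the ordinary MFCQ for (1) with the orthogonality requirement deleted, so it persists at nearby feasible points. When no leader is named, a condition is meant for all leaders.

Condition (a) is automatic in a standard class of games. Suppose that $G=y$, that $\nabla_yH$ is a P-matrix, and that $g^k,h^k$ do not involve $y$ and satisfy MFCQ in $x^k$. A multiplier as in (a) satisfies $\mu^{G,k}=-\nabla_yH^T\mu^{H,k}$ and $\mu^{G,k}\circ\mu^{H,k}\ge0$. The P-property gives $\mu^{H,k}=\mu^{G,k}=0$, and MFCQ then gives $\mu^k=0$.

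**Theorem 2.3 ([18]).** Every point of $S$ is B-stationary. A B-stationary point at which MPEC-LICQ holds belongs to $S$.

The SNCP algorithm replaces the orthogonality in (1) by $G\circ H\le te$. Let $\xi^k$ be the multiplier of this constraint for leader $k$. Put $\lambda^k=(\lambda^{g,k},\lambda^{h,k},\lambda^{G,k},\lambda^{H,k},\xi^k)$ and $w=(z,\lambda)$, and associate with $w$ the MPEC multipliers

$$\mu^k=\big(\lambda^{g,k},\ \lambda^{h,k},\ \lambda^{G,k}-H\circ\xi^k,\ \lambda^{H,k}-G\circ\xi^k\big). \tag{2}$$

The system NCP($t$) consists of the following conditions for $k=1,\dots,K$:

$$\begin{gathered}
\nabla_kL^k(z,\mu^k)=0,\qquad h^k=0,\qquad 0\le-g^k\perp\lambda^{g,k}\ge0,\\
0\le G\perp\lambda^{G,k}\ge0,\qquad 0\le H\perp\lambda^{H,k}\ge0,\qquad 0\le te-G\circ H\perp\xi^k\ge0.
\end{gathered} \tag{3}$$

**Theorem 2.4 ([2, 5]).** A point $z$ belongs to $S$ if and only if $(z,\lambda)$ solves NCP(0) for some $\lambda$.

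At a solution of (3), the Hessian of the Lagrangian of the $k$-th relaxed problem is

$$Q^k=\nabla_k^2L^k(z,\mu^k)+\sum_i\xi_i^k\big(\nabla_kG_i\nabla_kH_i^T+\nabla_kH_i\nabla_kG_i^T\big).$$

Leader $k$ satisfies the *second-order necessary condition* (SONC) if $Q^k$ is positive semidefinite on the null space of the active constraint gradients of that problem. The version on the critical cone implies this one.

**Theorem 2.5 ([21, Theorem 4.4]).** Let $w_\nu$ solve NCP($t_\nu$), with $z_\nu\to z^*$. If every leader satisfies SONC at every $w_\nu$, and MPEC-LICQ and ULSC at $z^*$, then $z^*$ is B-stationary.

To include inexact solutions, let $\Psi_t(w)$ be the residual of (3), in which each condition $0\le u\perp v\ge0$ contributes $\min(u,v)$. Fix $\kappa\ge0$. Let $F(t)$ be the set of $w$ with $\|\Psi_t(w)\|_\infty\le\kappa t$ whose inequality multipliers are nonnegative. The *stabilized subproblem* is

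$$\mathrm P(t):\qquad\text{minimize }\ \varphi(w)=\sum_{k=1}^Ke^T\xi^k\quad\text{subject to}\quad w\in F(t).$$

For $\kappa=0$, this is problem (33) of [21]. We need much less than a minimizer of it.

**Definition 2.6.** A point $w\in F(t)$ is *$\delta$-critical* for P($t$) if $|\varphi(d)|\le\delta\|d\|$ whenever both $d$ and $-d$ lie in the Bouligand tangent cone to $F(t)$ at $w$.

Since $\varphi$ is linear, local minimizers of P($t$) are 0-critical. So are KKT points for any smooth description of $F(t)$.

## 3 Growth of the Multipliers

Every $w\in F(t)$ satisfies

$$\|\Psi_0(w)\|_\infty\le(1+\kappa)t. \tag{4}$$

By Theorem 2.4, if $w_\nu\in F(t_\nu)$ is bounded, then all accumulation points of $\{z_\nu\}$ lie in $S$. Our task is therefore to prove boundedness. We begin with three lemmas.

**Lemma 3.1.** Let $Z\subset R^n$ be compact, and let the basic MFCQ hold at its feasible points.

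(a) There are $C_0,t_0>0$ such that $\|w\|\le C_0(1+\varphi(w))$ whenever $0<t\le t_0$, $w\in F(t)$ and $z\in Z$.

(b) If $w_\nu\in F(t_\nu)$, $z_\nu\in Z$ and $\{\varphi(w_\nu)\}$ is bounded, then $\{w_\nu\}$ is bounded and all accumulation points of $\{z_\nu\}$ lie in $S$.

*Proof.* If (a) fails, there are $t_\nu\to0$ and $w_\nu\in F(t_\nu)$ with $z_\nu\to z^*\in Z$ and $\|\lambda_\nu\|/(1+\varphi(w_\nu))\to\infty$. By (4), $z^*$ is feasible. We may assume that $\lambda_\nu/\|\lambda_\nu\|\to\bar\lambda\ne0$. The $\xi$-components of $\bar\lambda$ vanish, because they are dominated by $\varphi$ along the sequence.

If a component of $g$, $G$ or $H$ is nonzero at $z^*$, its multipliers in $\lambda_\nu$ are eventually at most $\kappa t_\nu$. Divide the relation $\nabla_kL^k(z_\nu,\mu_\nu^k)=O(t_\nu)$ by $\|\lambda_\nu\|$ and pass to the limit. For some $k$, we obtain an abnormal multiplier with nonnegative $G$- and $H$-components. This contradicts the basic MFCQ.

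Part (b) follows from (a) and (4). □

At an exact solution of NCP($t$) with $t>0$, each index $i$ falls into one of two cases, the same for all leaders:

$$\begin{array}{ll}
G_iH_i<t:&\xi_i^k=0\ \text{ and }\ \mu_i^{G,k},\mu_i^{H,k}\ge0;\\[2pt]
G_iH_i=t:&(\mu_i^{G,k},\mu_i^{H,k})=-\xi_i^k\,(H_i,G_i).
\end{array} \tag{5}$$

In both cases,

$$G_i\mu_i^{G,k}=H_i\mu_i^{H,k},\qquad \xi_i^k(G_i+H_i)\le|\mu_i^{G,k}+\mu_i^{H,k}|. \tag{6}$$

**Lemma 3.2.** Let $w_\nu$ solve NCP($t_\nu$), with $z_\nu\to z^*$. Suppose that leader $k$ satisfies one of the following:

(a) MPEC-LICQ at $z^*$;

(b) MPEC-GMFCQ at $z^*$, and $\sqrt{t_\nu}\,\xi^k_\nu\to0$;

(c) MPEC-MFCQ at $z^*$, and $\xi^k_{i,\nu}=0$ for all $i\in D(z^*)$ and all large $\nu$.

Then $\{\mu_\nu^k\}$ is bounded, and so is $\{\xi_{i,\nu}^k\}$ for $i\notin D(z^*)$. Every accumulation point $\mu^{k*}$ is admissible at $z^*$ and satisfies $\nabla_kL^k(z^*,\mu^{k*})=0$. In case (a), $\{\mu_\nu^k\}$ converges. In case (c), $\{\lambda_\nu^k\}$ is bounded.

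*Proof.* By (3) and the identity in (6), accumulation points of $\mu_\nu^k$ and of $\mu_\nu^k/\|\mu_\nu^k\|$ are admissible at $z^*$. If $\|\mu_\nu^k\|\to\infty$ along a subsequence, a normalized limit $\bar\mu$ is therefore abnormal. This is impossible in case (a).

In case (b), (5) gives $\bar\mu_i^G\bar\mu_i^H\ge0$. The two factors cannot both be negative, since in the second case of (5) we have $\mu_{i,\nu}^{G,k}\mu_{i,\nu}^{H,k}=t_\nu(\xi_{i,\nu}^k)^2\to0$. This contradicts MPEC-GMFCQ. In case (c), (2) gives $\bar\mu_i^G,\bar\mu_i^H\ge0$ on $D(z^*)$, which contradicts MPEC-MFCQ.

Thus $\{\mu_\nu^k\}$ is bounded, and the inequality in (6) bounds $\xi_{i,\nu}^k$ for $i\notin D(z^*)$. The stationarity equation passes to the limit. In case (a), it determines $\mu^{k*}$ uniquely. In case (c), all of $\xi_\nu^k$ is bounded, so (2) bounds $\lambda_\nu^k$. □

The next lemma is the second-order argument of Scholtes [19] and Su [21], stated in terms of $\xi$.

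**Lemma 3.3.** Let $w_\nu$ solve NCP($t_\nu$), with $z_\nu\to z^*$. If leader $k$ satisfies MPEC-LICQ at $z^*$ and SONC at every $w_\nu$, then $\sqrt{t_\nu}\,\xi_\nu^k\to0$.

*Proof.* Suppose that $t_\nu(\xi_{i,\nu}^k)^2$ stays away from zero along a subsequence. By (5) and Lemma 3.2, both $\mu_{i,\nu}^{G,k}$ and $\mu_{i,\nu}^{H,k}$ have negative limits. Hence $i\in D(z^*)$, $\xi_{i,\nu}^k\to\infty$, and $r_\nu=H_i(z_\nu)/G_i(z_\nu)$ has a finite positive limit.

Take the gradients at $z_\nu$ of the functions that appear in MPEC-LICQ at $z^*$. For each $j\notin D(z^*)$, replace the gradient of the vanishing member of the $j$-th pair by $\nabla_k(G_jH_j)/(G_j+H_j)$. The resulting vectors converge to a linearly independent family. Hence there are bounded vectors $d_\nu$ with

$$\nabla_kG_i(z_\nu)^Td_\nu=1,\qquad\nabla_kH_i(z_\nu)^Td_\nu=-r_\nu$$

that are orthogonal to all other vectors of the family.

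For large $\nu$, $d_\nu$ is orthogonal to all active constraint gradients of the relaxed problem. Lemma 3.2 gives $d_\nu^TQ_\nu^kd_\nu=O(1)-2\xi_{i,\nu}^kr_\nu\to-\infty$, contrary to SONC. □

We now show that, for analytic data, the nearly critical values of P($t$) are either bounded or polynomially large. The length estimate in the proof follows an idea from quantitative Sard theorems [13, 23].

Call a set or map *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions on $R^n$ to closed balls. It is closed under first-order definitions. We use the following standard facts [4].

- **(D1)** A definable family of nonempty sets has a definable selection.
- **(D2)** For a definable family of real functions of one variable, there is an $N$ such that the domain of each member splits into at most $N$ points and open intervals, with the member $C^1$ and monotone on each interval.
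- **(D3)** For small $t>0$, the fibers of a definable subset of $R^2$ are unions of a fixed finite number of points and open intervals. Their endpoints are definable functions of $t$ or are identically infinite.
- **(D4)** A nonnegative definable function of $t>0$ is either bounded near 0, or at least $t^{-\alpha}$ near 0 for some $\alpha>0$.
- **(D5)** If $\psi$ is continuous and definable on a compact set $W$ and has a zero, then $\operatorname{dist}(w,\psi^{-1}(0))\le c|\psi(w)|^\beta$ on $W$ for some $c,\beta>0$.

**Theorem 3.4.** Let the data be real analytic. Let $Z$ be a closed ball, and let the basic MFCQ hold at its feasible points. Then there are $\alpha,\delta,C,t_1>0$ such that the following hold whenever $0<t<t_1$, $w\in F(t)$ and $z\in Z$.

(i) If $w$ is $\delta$-critical for P($t$), then $\varphi(w)\le C$ or $\varphi(w)\ge t^{-\alpha}$.

(ii) If $Z\cap S=\emptyset$, then $\varphi(w)\ge t^{-\alpha}$.

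*Proof.* (i) Take $C_0,t_0$ from Lemma 3.1. For $\delta>0$ and $0<t\le t_0$, put

$$V(\delta,t)=\{\varphi(w)\mid w\text{ is }\delta\text{-critical for P}(t),\ z\in Z\}.$$

Criticality at these points is a first-order condition that involves the data only on a ball slightly larger than $Z$. The family $V(\delta,t)$ is therefore definable. By (D1), we can choose definably, for each $v\in V(\delta,t)$, a $\delta$-critical point $w(\delta,t,v)$ with $z\in Z$ and $\varphi=v$. Let $\ell$ be the dimension of $w$. Apply (D2) to its coordinates as functions of $v$. The resulting $N$ is independent of both $\delta$ and $t$.

Suppose that $[b,2b]\subset V(\delta,t)$ for some $b\ge1$. On this interval, Lemma 3.1 bounds each coordinate by $3C_0b$ in absolute value. Summing over coordinates and monotone pieces gives

$$\int_b^{2b}\|\partial_vw\|\,dv\le6\ell NC_0b.$$

Outside a finite set, $v\mapsto w(\delta,t,v)$ is a $C^1$ curve in $F(t)$, so both $\pm\partial_vw$ are tangent to $F(t)$. Criticality gives $1=\varphi(\partial_vw)\le\delta\|\partial_vw\|$. Integrating, we obtain $1\le6\delta\ell NC_0$.

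Now fix $\delta=1/(7\ell NC_0)$. Then $V(\delta,t)$ contains no interval $[b,2b]$ with $b\ge1$. By (D3), for small $t$ it consists of finitely many pieces with definable endpoints $0\le v_j^-(t)\le v_j^+(t)$, and it follows that

$$v_j^+(t)\le2\max\{1,v_j^-(t)\}.$$

Apply (D4) to $v_j^-$. Either the $j$-th piece stays bounded as $t\to0$, or it lies in $[t^{-\alpha_j},\infty)$ for some $\alpha_j>0$. This proves (i).

(ii) The set $\{w\in F(t)\mid z\in Z\}$ is either empty for all small $t$ or nonempty for all small $t$. In the second case, the infimum of $\varphi$ over it is a definable function of $t$. By Lemma 3.1(b), this function cannot be bounded near 0. The claim follows from (D4), after decreasing $\alpha$ and $t_1$ if necessary. □

For almost every problem, the exact algorithm has a gap that extends to the order $t^{-1/2}$. The property responsible is the following.

**Definition 3.5.** Let $(z^*,\mu^*)$ be weakly stationary. Let $c(z)$ list, once each, the components of $g,h,G,H$ that vanish at $z^*$. Let $\mu_J$ list the components of $\mu$ that vanish at $\mu^*$. The pair is *regular* if the Jacobian of

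$$\Phi(z,\mu)=\big(\nabla_1L^1,\dots,\nabla_KL^K,\ c(z),\ \mu_J\big)$$

with respect to $(z,\mu)$ has full row rank at $(z^*,\mu^*)$.

Let EPEC($a$) be the problem obtained by adding a linear term $(a^k)^T(x^k,y)$ to each $f^k$ and a constant to each component of $g,h,G,H$. The vector $a$ collects these tilts and shifts. Shared constraints remain shared. The next lemma is a Sard argument of the kind used in [20].

**Lemma 3.6.** If the data are $C^\infty$, then for Lebesgue almost every $a$, all weakly stationary pairs of EPEC($a$) are regular.

*Proof.* Fix a set $A$ of constraint functions and a set $J$ of multiplier components. On the space $\{(z,\mu)\mid\mu_J=0\}$, form $\Theta=(\nabla_1L^1,\dots,\nabla_KL^K,c_A)$ from the unperturbed data, where $c_A$ lists the functions in $A$.

Consider a weakly stationary pair of EPEC($a$) whose vanishing constraints and multipliers are exactly $A$ and $J$. It satisfies $\Theta=-(a^1,\dots,a^K,a_A)$, and it is regular if this vector is a regular value of $\Theta$. By the theorems of Sard and Fubini, that is true for almost every $a$. There are finitely many choices of $A$ and $J$. □

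**Theorem 3.7.** Let $\kappa=0$ and $0\le\delta<1$. Let $w_\nu$ be $\delta$-critical for P($t_\nu$), with $z_\nu\to z^*$ and $\sqrt{t_\nu}\,\varphi(w_\nu)\to0$. Suppose that MPEC-GMFCQ holds at $z^*$ and that every weakly stationary pair $(z^*,\mu)$ is regular. Then, for all large $\nu$,

$$\sigma_\nu:=\sum_{k=1}^K\sum_{i\in D(z^*)}\xi_{i,\nu}^k=0.$$

*Proof.* Suppose that $\sigma_\nu>0$ along a subsequence. We construct a curve of solutions of NCP($t_\nu$) through $w_\nu$ that contradicts criticality.

*Step 1: index sets.* By Lemma 3.2(b), we may assume that $\mu_\nu\to\mu^*$, where $(z^*,\mu^*)$ is weakly stationary. We may also assume that $I=\{i\mid G_i(z_\nu)H_i(z_\nu)=t_\nu\}$ does not depend on $\nu$. After passing to a further subsequence and exchanging the names of $G_i$ and $H_i$ where necessary, we have $G_i(z_\nu)\ge H_i(z_\nu)$ for $i\in I$. Then $H_i(z_\nu)\le\sqrt{t_\nu}$, and (5) gives $|\mu_{i,\nu}^{G,k}|\le\sqrt{t_\nu}\,\varphi(w_\nu)$. Hence

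$$H_i(z^*)=0,\qquad\mu_i^{G,k*}=0\qquad\text{for all }i\in I\text{ and all }k. \tag{7}$$

Partition $I$ into

$$I_0=\{i\in I\cap D(z^*)\mid\mu_i^{H,k*}=0\text{ for all }k\},\qquad I_1=(I\cap D(z^*))\setminus I_0,\qquad I_2=I\setminus D(z^*).$$

If $i\in I_1$, then $\xi_{i,\nu}^kG_i(z_\nu)$ has a positive limit for some $k$, while $G_i(z_\nu)\to0$. In that case

$$\sigma_\nu\to\infty,\qquad r_{i,\nu}:=\frac{H_i(z_\nu)}{G_i(z_\nu)}=\frac{\mu_{i,\nu}^{G,k}}{\mu_{i,\nu}^{H,k}}\to0. \tag{8}$$

*Step 2: the curve.* Let $\Phi$ be the map of Definition 3.5 at $(z^*,\mu^*)$. For a scalar $s$ near 1, consider the following expressions for all $k$:

$$\begin{array}{ll}
i\in I_0:&\mu_i^{G,k}-\mu_{i,\nu}^{G,k}/s,\qquad\mu_i^{H,k}-\mu_{i,\nu}^{H,k}/s;\\[3pt]
i\in I_1:&G_i(z)-sG_i(z_\nu),\qquad H_i(z)-H_i(z_\nu)/s,\qquad\mu_i^{G,k}-r_{i,\nu}\,\mu_i^{H,k}/s^2;\\[3pt]
i\in I_2:&H_i(z)-t_\nu/G_i(z),\qquad\mu_i^{G,k}-t_\nu\,\mu_i^{H,k}/G_i(z)^2.
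\end{array}$$

By Step 1, the first term of each expression is a component of $\Phi$. Define $\Phi_\nu(z,\mu,s)$ by substituting the expression for that component, and by subtracting from every other component its value at $(z_\nu,\mu_\nu)$.

Then $\Phi_\nu(z_\nu,\mu_\nu,1)=0$. The Jacobian of $\Phi_\nu$ in $(z,\mu)$ at this point converges to that of $\Phi$ at $(z^*,\mu^*)$. Here we use (8), and $G_i(z^*)>0$ for $i\in I_2$.

The derivative $\partial_s\Phi_\nu$ at the same point tends to zero. It is also $o(\sigma_\nu)$. Indeed, its $I_0$-entries are at most $\sigma_\nu G_i(z_\nu)$ in absolute value, and $\sigma_\nu\to\infty$ if $I_1\ne\emptyset$.

Choose a basis among the columns of the limiting Jacobian, and freeze the other variables. For large $\nu$, the implicit function theorem gives a $C^1$ solution curve $(z(s),\mu(s))$ of $\Phi_\nu=0$ through $(z_\nu,\mu_\nu)$, with

$$\|(z'(1),\mu'(1))\|=o(\min\{1,\sigma_\nu\})\qquad(\nu\to\infty). \tag{9}$$

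*Step 3: the curve solves NCP($t_\nu$).* For large $\nu$, any constraint function or component of $\mu$ that vanishes at $(z_\nu,\mu_\nu)$ also vanishes at $(z^*,\mu^*)$. The equations $\Phi_\nu=0$ keep it equal to zero. All others keep their signs for $s$ near 1, and $G_iH_i<t_\nu$ persists for $i\notin I$. For $i\in I$, the equations give

$$G_iH_i=t_\nu,\qquad G_i\mu_i^{G,k}=H_i\mu_i^{H,k}$$

along the curve.

For $i\in I$, set $\xi_i^k(s)=-\mu_i^{H,k}(s)/G_i(z(s))\ge0$. For $i\notin I$, set $\xi_i^k(s)=0$. Recover $\lambda(s)$ from (2), so that $\lambda_i^{G,k}(s)=\lambda_i^{H,k}(s)=0$ on $I$. Then $w(s)=(z(s),\lambda(s))$ solves NCP($t_\nu$) for $s$ on both sides of 1, and $w(1)=w_\nu$.

*Step 4: the derivative of $\varphi$.* For $i\in I_0$, we have $(\xi_i^k)'(1)=-\xi_{i,\nu}^k$. For $i\in I_1$,

$$(\xi_i^k)'(1)=-\xi_{i,\nu}^k-(\mu_i^{H,k})'(1)/G_i(z_\nu).$$

If $\mu_i^{H,k*}=0$, the last term vanishes, because $\mu_i^{H,k}$ is held constant. Otherwise $1/G_i(z_\nu)=\xi_{i,\nu}^k/|\mu_{i,\nu}^{H,k}|=O(\sigma_\nu)$, and the last term is $o(\sigma_\nu)$ by (9).

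All remaining components of $d_\nu=w'(1)$ are $o(\sigma_\nu)$ by (9). This includes $(\xi_i^k)'(1)$ for $i\in I_2$, where $G_i$ stays away from zero. Therefore

$$\varphi(d_\nu)=-(1+o(1))\sigma_\nu,\qquad\|d_\nu\|\le(1+o(1))\sigma_\nu.$$

Both $\pm d_\nu$ are tangent to $F(t_\nu)$. Since $\delta<1$, this contradicts $\delta$-criticality. □

## 4 Convergence of the Sequential NCP Algorithm

### 4.1 Arbitrary solutions of NCP($t$)

The alternative (5) is common to all leaders. Information about one leader therefore constrains the others.

**Theorem 4.1.** Let $w_\nu$ solve NCP($t_\nu$), with $z_\nu\to z^*$. Let $\mathcal K$ be a set of leaders who satisfy MPEC-LICQ at $z^*$ and SONC at every $w_\nu$, and let $\mu^{k*}$, $k\in\mathcal K$, be their limiting multipliers. Let the other leaders satisfy MPEC-MFCQ at $z^*$. Suppose that

$$\text{for each }i\in D(z^*)\text{ there are }k,l\in\mathcal K\text{ with }\mu_i^{G,k*}\mu_i^{H,l*}\ne0. \tag{10}$$

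Then $\{\lambda_\nu\}$ is bounded, and $z^*$ is strongly stationary and B-stationary.

*Proof.* Fix $i\in D(z^*)$, and take $k,l$ from (10). If $G_i(z_\nu)H_i(z_\nu)=t_\nu$ for infinitely many $\nu$, then along these indices (5) and Lemma 3.3 give

$$\mu_{i,\nu}^{G,k}\mu_{i,\nu}^{H,l}=t_\nu\,\xi_{i,\nu}^k\xi_{i,\nu}^l\to0.$$

This contradicts (10). So the $i$-th relaxed constraint is eventually inactive, and its multiplier vanishes for every leader. Lemma 3.2(c) now bounds $\{\lambda_\nu\}$. The conclusion follows from (4) and Theorems 2.3 and 2.4. □

Condition (10) holds as soon as one leader in $\mathcal K$ satisfies ULSC. In particular, Theorem 4.1 contains Theorem 2.5.

### 4.2 The stabilized algorithm for almost all data

**Theorem 4.2.** Let the data be $C^\infty$, and let $\kappa=0$. For almost every $a$, EPEC($a$) has the following property. Let $w_\nu$ be local minimizers of P($t_\nu$), or merely $\delta$-critical points for a fixed $\delta<1$, with $z_\nu\to z^*$. If MPEC-GMFCQ holds at $z^*$ and

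$$\sqrt{t_\nu}\,\varphi(w_\nu)\to0, \tag{11}$$

then $\{\lambda_\nu\}$ is bounded, and $z^*$ is strongly stationary and B-stationary.

*Proof.* Take $a$ as in Lemma 3.6. By Theorem 3.7, $\xi_{i,\nu}^k=0$ for all $k$, all $i\in D(z^*)$ and all large $\nu$. Lemma 3.2(c) bounds $\{\lambda_\nu\}$, and we conclude as in Theorem 4.1. □

**Corollary 4.3.** Let $a$, $w_\nu$ and $z^*$ be as in Theorem 4.2, without assuming (11), and let MPEC-LICQ hold at $z^*$.

(i) The point $z^*$ is B-stationary if and only if (11) holds.

(ii) If SONC holds at every $w_\nu$, then $z^*$ is B-stationary.

*Proof.* (i) Sufficiency is Theorem 4.2. If (11) fails, then (5) and Lemma 3.2(a) give a leader $k$ and an index $i\in D(z^*)$ for which both limiting multipliers are negative. These multipliers are unique, so $z^*\notin S$. By Theorem 2.3, $z^*$ is not B-stationary.

(ii) Lemma 3.3 gives (11). □

Part (ii) is Su's theorem without ULSC, for almost every problem and for the subproblem that he implemented.

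### 4.3 The stabilized algorithm for analytic data

Let $M$ be any function such that $M(t)\to\infty$ and $t^\alpha M(t)\to0$ for every $\alpha>0$, as $t\to0$. One choice is $M(t)=\log(1/t)$. We add to P($t$) the linear constraint

$$\varphi(w)\le M(t). \tag{12}$$

No constant of the problem is needed to impose it. Since (12) bounds the objective, local minimizers of the restricted problem are exactly the local minimizers of P($t$) that satisfy (12). By Theorem 4.1, every sequence covered by Su's theorem eventually satisfies (12).

**Theorem 4.4.** Let the data be real analytic, and let $\kappa\ge0$. Let $w_\nu\in F(t_\nu)$ satisfy (12), with $z_\nu\to z^*$. Suppose that the basic MFCQ holds at $z^*$.

(i) The point $z^*$ lies in the closure of $S$.

(ii) Suppose also that $w_\nu$ is a local minimizer of P($t_\nu$), or merely $\delta_\nu$-critical with $\delta_\nu\to0$. Then $\{\lambda_\nu\}$ is bounded, and $z^*$ is strongly stationary and B-stationary. Moreover, $\operatorname{dist}(z_\nu,S)=O(t_\nu^\beta)$ for some $\beta>0$.

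*Proof.* Theorem 3.4 applies to every sufficiently small closed ball $Z$ centered at $z^*$. For large $\nu$, we have $z_\nu\in Z$ and $\varphi(w_\nu)\le M(t_\nu)<t_\nu^{-\alpha}$.

(i) By Theorem 3.4(ii), each such ball meets $S$.

(ii) Fix one such ball. Eventually $\delta_\nu\le\delta$, so Theorem 3.4(i) gives $\varphi(w_\nu)\le C$. By Lemma 3.1(b), $\{w_\nu\}$ is bounded and $z^*\in S$. For the estimate, apply (D5) to $\|\Psi_0\|_\infty$ on a closed ball containing $\{w_\nu\}$, and use (4). □

The basic MFCQ enters only through Lemma 3.1. If each equation is written as two inequalities and $\varphi$ is taken to be the sum of *all* multipliers, that lemma is immediate. For this variant, Theorem 4.4 needs no constraint qualification.

The next theorem shows that (12) does not achieve its effect by discarding strongly stationary points. It needs only $C^2$ data.

**Theorem 4.5.** Let $\kappa\ge1$.

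(i) For every $\bar z\in S$, there is $\bar\lambda$ such that $(\bar z,\bar\lambda)$ belongs to $F(t)$ and satisfies (12) for all small $t$.

(ii) Let $Z$ be a compact set that meets $S$ and whose boundary does not. Let the basic MFCQ hold at its feasible points. Then, for all small $t$, P($t$) has a local minimizer $w(t)$ that satisfies (12), and $\operatorname{dist}(z(t),S\cap Z)\to0$.

In particular, every isolated point of $S$ at which the basic MFCQ holds is a limit of such local minimizers.

*Proof.* (i) Take a solution $\bar w=(\bar z,\bar\lambda)$ of NCP(0). Then $\|\Psi_t(\bar w)\|_\infty\le t$, and $\varphi(\bar w)\le M(t)$ for small $t$.

(ii) Choose $\bar w$ as in (i) with $\bar z\in Z$. By Lemma 3.1(a), for small $t$, $\varphi$ attains its minimum on the nonempty closed set $\{w\in F(t)\mid z\in Z\}$. A minimizer $w(t)$ satisfies $\varphi(w(t))\le\varphi(\bar w)\le M(t)$. By Lemma 3.1(b), all accumulation points of $z(t)$ as $t\to0$ lie in $S\cap Z$, hence in the interior of $Z$. Thus $z(t)$ is interior for small $t$, and $w(t)$ is a local minimizer of P($t$). □

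Suppose that the data are analytic, $\kappa\ge1$, the basic MFCQ holds at all feasible points, and $S$ is finite. Theorems 4.4 and 4.5 then show that the possible limits of local minimizers satisfying (12) are exactly the points of $S$.

## 5 Examples and Comparison

Table 5.1 compares the sufficient conditions for a B-stationary limit. In the examples below, $\kappa=0$ unless stated otherwise.

TABLE 5.1. Hypotheses of the convergence theorems

| Result | Data | Iterates | Constraint qualification | SONC | ULSC |
|---|---|---|---|---|---|
| Su [21] | $C^2$ | solve NCP($t$) | MPEC-LICQ | all leaders | all leaders |
| Theorem 4.1 | $C^2$ | solve NCP($t$) | MPEC-LICQ for one, MPEC-MFCQ for the rest | that leader | that leader |
| Corollary 4.3 | $C^\infty$, a.e. $a$ | stabilized | MPEC-LICQ | all leaders | none |
| Theorem 4.2 | $C^\infty$, a.e. $a$ | stabilized, with (11) | MPEC-GMFCQ | none | none |
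| Theorem 4.4 | analytic | stabilized, with (12), possibly inexact | basic MFCQ | none | none |

**Example 5.1 (without stabilization, ULSC cannot be dropped even generically).** Let $K=2$, $x^k=(p_k,q_k)$, $G=(y_1,y_2)$ and $H=(y_1-p_1-p_2,\ y_2-q_1-q_2)$. Both leaders minimize

$$f=G_1+H_1-H_2+\tfrac12p_1^2+\tfrac12(q_1-p_1)^2+\tfrac12q_2^2.$$

MPEC-LICQ holds at all feasible points. The stationarity equations are

$$\begin{gathered}
\mu_1^{G,k}+\mu_1^{H,k}=2,\qquad\mu_1^{H,1}=1-2p_1+q_1,\qquad\mu_1^{H,2}=1,\\
\mu_2^{G,k}+\mu_2^{H,k}=-1,\qquad\mu_2^{H,1}=-1+p_1-q_1,\qquad\mu_2^{H,2}=-1-q_2.
\end{gathered}$$

In NCP($t$), they force $G_1=H_1=0$ and $G_2H_2=t$. Put $s=G_2$, $\theta=t/(s^2+t)$ and $\rho=s-t/s+3\theta$. Then

$$\begin{gathered}
p_1=-p_2=\rho-\theta,\qquad q_1=\rho-2\theta,\qquad q_2=-\theta,\qquad\varphi=2/(s+t/s),\\
(\mu_1^{G,1},\mu_1^{H,1})=(1+\rho,1-\rho),\qquad(\mu_2^{G,k},\mu_2^{H,k})=-(\theta,1-\theta).
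\end{gathered}$$

The solutions of NCP($t$) thus correspond to the values $s>0$ with $|\rho|\le1$.

For each leader, the null space in SONC is spanned by the direction that changes $(G_2,H_2)$ by $(G_2,-H_2)$ and fixes $(G_1,H_1)$. The quadratic form $Q^k$ takes on it the value

$$(G_2+H_2)^2-2t/(G_2+H_2). \tag{13}$$

For $s=t^{1/4}$ and small $t$, this is positive, and the solutions converge to the origin. There the second pair is degenerate with multipliers $(0,-1)$. The origin is therefore not B-stationary.

On the other hand, the root of $\rho=1$ near $s=1$ gives a local minimizer of P($t$). Its limit is strongly stationary, and leader 1 violates ULSC there.

Both conclusions hold for EPEC($a$) for all small $a$. Indeed, a translation of the variables turns the shifts into tilts, and tilts only add small constants to the stationarity equations. The solutions are still parameterized by $s$, with coefficients changed by $O(\|a\|)$.

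**Example 5.2 (the exceptional set and the bound (12)).** Let $K=2$, let $x_1,x_2,y$ be scalars, and let $N$ be a positive odd integer. Put $G=y$, $H=y-x_1-x_2$ and

$$f^k=-H+\tfrac12x_k^2-x_k(x_l+x_l^N),\qquad l=3-k.$$

Stationarity in $y$ forces $GH=t$ and $\xi^k=1/(G+H)$. With $\theta=H/(G+H)$, stationarity in $x_k$ reads $x_k-x_l-x_l^N+\theta=0$. Subtracting these two equations gives $x_1=x_2=x$, so $\theta=x^N$. Since $2x=G-H=(1-2\theta)(G+H)$, we obtain

$$t=\frac{4x^{N+2}(1-x^N)}{(1-2x^N)^2},\qquad0<x<2^{-1/N}.$$

The right side increases from 0 to $\infty$. Hence NCP($t$) has exactly one solution, which is the global minimizer of P($t$). It satisfies $(G+H)^3>2t$, so SONC holds as in (13). The solutions converge to the origin, where MPEC-LICQ holds and the multipliers are $(0,-1)$. The limit is not B-stationary, although

$$\varphi\sim(4/t)^{1/(N+2)}.$$

Thus "almost every" cannot be omitted from Theorem 4.2 or Corollary 4.3, even for quadratic data ($N=1$). Letting $N$ grow shows that no fixed power $t^{-\alpha}$, $\alpha>0$, can replace $M(t)$ in Theorem 4.4.

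**Example 5.3 (Theorem 4.4 fails for $C^\infty$ data).** Let $K=1$, $G=x$, $H=y$ and $f=\psi(x)-y$, where $\psi(x)=\exp(-1/x^2)\sin(1/x)$ and $\psi(0)=0$. Then NCP($t$) reduces to

$$x>0,\qquad y=t/x,\qquad\xi=1/x,\qquad\psi'(x)+t/x^2=0.$$

The function $\psi$ has nondegenerate local minimizers $\bar x_\nu\downarrow0$. For sufficiently small $t_\nu$, there is an isolated solution as close to $(\bar x_\nu,0)$ as we wish, with $\xi\le M(t_\nu)$. These local minimizers of P($t_\nu$) converge to the origin, which is not B-stationary.

**Example 5.4 (MPEC-LICQ is not generic at limits).** Let two scalar leaders minimize $e^T(G+H)$, where $G=(y_1,y_2)$ and $H=(y_1-x_1-x_2,\ y_2-x_1+x_2)$. The origin, with $\lambda^{G,k}=\lambda^{H,k}=e$ and $\xi^k=0$, is a global minimizer of every P($t$). Each leader has four active gradients in $R^3$, so MPEC-LICQ fails. MPEC-GMFCQ holds because $\nabla_yH$ is the identity. The four gradients span $R^3$ and the multipliers are positive, so the same statements hold at the point $G=H=0$ of EPEC($a$) for all small $a$.

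**Example 5.5 (Theorem 4.5 needs a tolerance).** Let $G=y$, $H=y+1$, $f^1=\frac12x_1^2+y$ and $f^2=\frac12x_2^2-y$. The origin is the unique equilibrium and the only point of $S$. Stationarity requires $\mu^{G,k}+\mu^{H,k}$ to equal $1$ for leader 1 and $-1$ for leader 2. By (5), NCP($t$) has no exact solution for any $t>0$. With $\kappa=1$, Theorem 4.5 recovers the equilibrium.

## 6 Conclusions

The hypotheses of Su's theorem are needed for only one leader, provided that the others satisfy MPEC-MFCQ. His stabilization removes ULSC for almost every tilt and shift of a smooth EPEC, which arbitrary solutions of NCP($t$) cannot achieve. For analytic data, stabilization with a logarithmic bound on the multipliers gives strongly stationary limits under the basic MFCQ alone, even from inexact solutions.

Like Su's theorem, these results describe limits of points returned by the subproblems. They do not guarantee that a given local solver finds such points, and an EPEC may have no equilibrium [17]. They also give no way to compute B-stationary points that are not strongly stationary.
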